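\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\Ob}{\mathcal O}
\newcommand{\B}{\mathcal B}
\newcommand{\V}{\mathbb V_N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Optimal time and sharp weight in the uniform boundary observability of the spectral collocation of linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boumimez and Castro obtained a uniform boundary observability inequality for the Legendre collocation approximation, of degree $N$, of the elasticity system in the cube $(-1,1)^d$. It requires a time $T>(2+N^{-1})^d\,4\sqrt{d/\mu}$, and it contains an extra boundary term with second derivatives, to which their proof gives the weight $N^{-2}$. We prove the inequality for every $T>4\sqrt{d/\mu}$ and with the weight $N^{-4}$. Both values are sharp: a weight $o(N^{-4})$ fails for every $T$, and a time $T<4\sqrt{d/\mu}$ fails for every weight that decays like a power of $N$. The results hold for all $d\ge2$ and all Lam\'e parameters $\lambda,\mu>0$ when the extra term is the boundary residual of the scheme or the second normal derivative. For the slightly different extra term in the statement of Boumimez and Castro we prove the inequality when $(d-1)(\lambda+\mu)^2<12\mu(\lambda+2\mu)$. As an application, their discrete control system is uniformly controllable for all $\lambda,\mu>0$ and $T>4\sqrt{d/\mu}$, with artificial controls of size $O(N^{-1})$.

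\medskip
\noindent\textbf{Keywords:} uniform observability, Lam\'e system, Legendre collocation, optimal time, boundary control.
\end{abstract}

\section{Introduction}

Let $\Omega=(-1,1)^d$, $d\ge2$, be filled with a homogeneous isotropic elastic material, clamped at the boundary. Its displacement solves
\begin{equation}\label{cont}
\begin{cases}
\phi_{tt}-\Delta^*\phi=0&\text{in }(0,T)\times\Omega,\\
\phi=0&\text{on }(0,T)\times\partial\Omega,\\
(\phi,\phi_t)|_{t=0}=(\phi^0,\phi^1)&\text{in }\Omega,
\end{cases}
\end{equation}
with $\Delta^*=\mu\Delta+(\lambda+\mu)\nabla\dv$ and $\lambda,\mu>0$. Let $\nu$ be the outer normal, and set
\[
\sigma(\phi)=\mu\,\partial_\nu\phi+(\lambda+\mu)\,\nu\dv\phi,\qquad
\Gamma=\bigcup_{j=1}^d\{x\in\partial\Omega:x_j=1\},\qquad T_0=\frac{4\sqrt d}{\sqrt\mu}.
\]
For $T>T_0$ the multiplier method (see \cite{Lions,AK}) gives
\begin{equation}\label{contobs}
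|(\phi^0,\phi^1)|^2_{H^1_0\times L^2}\le C\int_0^T\!\!\int_\Gamma|\sigma(\phi)|^2\,d\gamma\,dt .
\end{equation}
To compute boundary controls through a discretization of \eqref{cont}, one wants a discrete form of \eqref{contobs} whose constant does not deteriorate under refinement. Spurious high frequencies usually prevent this. We refer to \cite{Zuazua} for finite differences and finite elements, to \cite{BU} for the Legendre--Galerkin method, and to \cite{GU} for a numerical study of remedies in the latter case.

For Legendre collocation of degree $N$, Boumimez and Castro restored uniformity by adding a boundary term with second derivatives. They treated the wave equation in \cite{BCwave} and the elasticity system in \cite[Theorem 1]{BC}, which is the best result we know of for this problem. It needs $T>(2+N^{-1})^dT_0$, more than eight times $T_0$ when $d=3$, and its authors expect that this time can be lowered. The extra term has a constant weight in their statement and the weight $N^{-2}$ in their proof. The restriction on $T$ and the weight $N^{-2}$ also appear for the one-dimensional wave equation \cite{BCwave}.

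We determine both the time threshold and the order of the weight. Theorem \ref{main} gives the inequality for all $T>T_0$ with the weight $N^{-4}$. Theorem \ref{sharp} shows that no weight $o(N^{-4})$ is possible, and that $T_0$ cannot be lowered for any weight decaying like a power of $N$. The case $T=T_0$ is not decided. We treat three forms of the extra term, compared in Remark \ref{compare}. Two of them require no condition on $\lambda,\mu>0$. The third, which is the one displayed in \cite[Theorem 1]{BC}, requires condition \eqref{cond}.

As in \cite{BCwave,BC}, we apply multipliers to the error equation of the scheme (see \cite{GO}). However, we do not bound the residual in $L^2$. Its contribution can be computed exactly, and apart from boundary terms it involves only the highest Legendre coefficient of the solution in each variable. The main new ingredient is Lemma \ref{key}, which gains a factor $N^{1/2}$ over the energy bound for this coefficient, at the price of boundary terms.

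Section 2 contains the scheme, the observability inequality and its proof. Section 3 deals with optimality, and Section 4 with boundary control.

\section{Spectral collocation method}

Let $N\ge2$ and let $L_n$ be the Legendre polynomial of degree $n$. The Legendre--Gauss--Lobatto (LGL) nodes of $[-1,1]$ are the zeros of $(1-s^2)L_N'(s)$, and those of $\overline\Omega$ are their Cartesian products. We write $\mathbb P_N$ for the polynomials of degree at most $N$ in each variable, and $\V$ for the fields in $(\mathbb P_N)^d$ that vanish on $\partial\Omega$. The scheme looks for $\phi^N(t)\in\V$ such that
\begin{equation}\label{disc}
\begin{cases}
\phi^N_{tt}-\Delta^*\phi^N=0\quad\text{at the interior nodes},\\
(\phi^N,\phi^N_t)|_{t=0}=(\phi^{0,N},\phi^{1,N})\in\V\times\V .
\end{cases}
\end{equation}
Put $\alpha=\lambda+\mu$. On the faces of $\Omega$ we consider the operators
\[
\R_1\phi=\Delta^*\phi,\qquad
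\R_2\phi=\mu\,\partial_\nu^2\phi+\alpha\,\nu\,(\nu\cdot\partial_\nu^2\phi),\qquad
\R_3\phi=\mu\,\partial_\nu^2\phi+\alpha\,\nu\,\partial_\nu\dv\phi .
\]
Thus $-\R_1\phi^N$ is the residual of the scheme on the boundary, and $|\R_2\phi|$ is comparable to $|\partial^2_\nu\phi|$. Our main result reads as follows.

\begin{theorem}\label{main}
Let $d\ge2$, $\lambda,\mu>0$ and $T>T_0$. Let $\R$ be $\R_1$, $\R_2$ or $\R_3$. In the last case only, assume that
\begin{equation}\label{cond}
(d-1)(\lambda+\mu)^2<12\,\mu(\lambda+2\mu).
\end{equation}
Then there is $C>0$ such that, for all $N\ge2$ and all solutions of \eqref{disc},
\begin{equation}\label{obs}
|(\phi^{0,N},\phi^{1,N})|^2_{H^1_0\times L^2}\le
C\int_0^T\!\!\int_\Gamma|\sigma(\phi^N)|^2d\gamma\,dt
+\frac C{N^4}\int_0^T\!\!\int_{\partial\Omega}|\R\phi^N|^2d\gamma\,dt .
\end{equation}
\end{theorem}

\begin{remark}\label{compare}
Theorem 1 of \cite{BC} is stated with $\R_3$. Its proof starts from the error equation, which contains $\R_1\phi^N$, and replaces this quantity by $\R_3\phi^N$. The difference between the two is $\alpha$ times the tangential gradient of $\dv\phi^N$, which does not vanish in general. So the argument of \cite{BC} applies to $\R_1$. The artificial controls of \cite{BC} are dual to $\R_2$, as we check in Section 4. Theorem \ref{main} covers these two operators without restriction.

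Condition \eqref{cond} holds if $d=2$ and $\lambda\le11\mu$, or if $d=3$ and $\lambda\le5\mu$. We do not know whether it can be removed for $\R_3$.
\end{remark}

We now fix the notation for the proof. We drop the superscript $N$ from $\phi^N$. The letter $C$ denotes constants that depend neither on $N$ nor on the solution.

Let $(\cdot,\cdot)_N$ and $\|\cdot\|_N$ be the inner product and the norm given by the LGL quadrature. The facts on this quadrature that we use are standard \cite{CHQZ}. In one variable the weight of each endpoint is $\omega=2/(N(N+1))$. The Lagrange polynomials of the endpoints are
\[
\Psi_+(s)=\frac{(1+s)L_N'(s)}{N(N+1)},\qquad\Psi_-(s)=\Psi_+(-s).
\]
Let $\hat u$ be the coefficient of $L_N$ in $u\in\mathbb P_N$. The quadrature is exact in degree $2N-1$, and $\|L_N\|_N^2=2/N$. Hence
\begin{equation}\label{alias}
(u,v)_N=\int_{-1}^1uv\,ds+\varepsilon_N\hat u\hat v,\qquad
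\varepsilon_N=\frac2N-\frac2{2N+1},\qquad \Big(N+\frac12\Big)\varepsilon_N=\frac{N+1}N .
\end{equation}
For $q$ affine we also have
\begin{equation}\label{top}
\widehat{qu'}=Nq'\hat u,\qquad \hat\Psi_\pm=\frac{(\pm1)^N}{N+1},\qquad
|\hat u|^2\le\frac N2\|u\|_N^2,\qquad|\hat u|^2\le\frac1N\|u'\|_N^2 .
\end{equation}
The last bound holds because the coefficient of $L_{N-1}$ in $u'$ is $(2N-1)\hat u$. We shall use the inverse inequalities
\begin{equation}\label{inverse}
|u'|_{L^2}\le CN^2|u|_{L^2},\qquad|u(\pm1)|\le CN|u|_{L^2}.
\end{equation}

In several variables, $\|\cdot\|_N$ is uniformly equivalent to the $L^2$ norm on $\mathbb P_N$, and integration by parts in each variable is exact for $(\cdot,\cdot)_N$. Therefore the energy
\[
E=\tfrac12\big(\|\phi_t\|_N^2+a_N(\phi)\big),\qquad a_N(\phi)=\mu\|\nabla\phi\|_N^2+\alpha\|\dv\phi\|_N^2,
\]
is constant in time and uniformly equivalent to the left side of \eqref{obs}. Moreover,
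\begin{equation}\label{equi}
\frac d{dt}(\phi_t,\phi)_N=\|\phi_t\|_N^2-a_N(\phi).
\end{equation}

Next fix a direction $j$. We write $s=x_j$, use a prime for $\partial_s$, and use the subscript $\parallel$ for the other $d-1$ variables. Let $H_j$ be the space of $\mathbb R^d$-valued polynomials in $x_\parallel$, of degree at most $N$ in each variable, that vanish on the boundary of $(-1,1)^{d-1}$. Let $\la\cdot,\cdot\ra$ be the LGL sum over the interior nodes of that cube, and $\|\cdot\|_*$ its norm. Any other function of $x_\parallel$ is identified with the element of $H_j$ that has the same values at those nodes.

Then $\phi(t)$ is a polynomial in $s$ with coefficients in $H_j$. Its coefficient of $L_N(s)$ is denoted by $\hat\phi^j$, or simply by $\hat\phi$. We have $\Delta^*\phi=A\phi''+B\phi'+D\phi$, where
\[
A=\mu I+\alpha\,e_je_j^{\mathsf T},\qquad
B\psi=\alpha\big(e_j\dv_\parallel\psi+\nabla_\parallel\psi_j\big),\qquad
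D\psi=\mu\Delta_\parallel\psi+\alpha\nabla_\parallel\dv_\parallel\psi .
\]
On $H_j$, the operator $B$ is skew-symmetric and $D$ is symmetric. At $s=\pm1$,
\begin{equation}\label{faces}
\sigma(\phi)=\pm A\phi',\quad\R_1\phi=A\phi''+B\phi',\quad\R_2\phi=A\phi'',\quad
\R_3\phi=A\phi''+\alpha\,e_j\dv_\parallel\phi'.
\end{equation}
Comparing values at the nodes in $s$, we obtain the error equation in $H_j$:
\begin{equation}\label{error}
r:=\phi_{tt}-A\phi''-B\phi'-D\phi=\Psi_+r_++\Psi_-r_-,\qquad r_\pm=-(A\phi''+B\phi')(\pm1).
\end{equation}

The proof of Theorem \ref{main} rests on four lemmas. The first is an exact multiplier identity. Set
\[
b_\pm=\Big(\tfrac12\la A\phi',\phi'\ra\mp\omega\la A\phi'',\phi'\ra\Big)\Big|_{s=\pm1}.
\]

\begin{lemma}\label{mult}
For every solution of \eqref{disc} and every affine function $q(s)$,
\begin{multline*}
\frac d{dt}\Big[(\phi_t,q\phi')_N-q'\,\frac{N+1}N\la\hat\phi_t,\hat\phi\ra\Big]
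+\frac{q'}2\Big[\|\phi_t\|_N^2+(A\phi',\phi')_N+(D\phi,\phi)_N\Big]\\
=q(1)b_+-q(-1)b_--\frac{q'}N\big\la r_++(-1)^Nr_-,\hat\phi\big\ra .
\end{multline*}
\end{lemma}

\begin{proof}
We compute $\int_{-1}^1\la r,q\phi'\ra ds$ in two ways. Integration by parts and the skew-symmetry of $B$ give
\[
\frac d{dt}\int_{-1}^1\la\phi_t,q\phi'\ra ds
+\frac{q'}2\int_{-1}^1\big(\|\phi_t\|_*^2+\la A\phi',\phi'\ra+\la D\phi,\phi\ra\big)ds
-\frac12\Big[q\la A\phi',\phi'\ra\Big]_{-1}^1 .
\]
By \eqref{alias}, \eqref{top} and \eqref{error}, the same integral equals
\[
-\omega\sum_\pm q(\pm1)\la A\phi'',\phi'\ra(\pm1)-\varepsilon_NNq'\la\hat r,\hat\phi\ra .
\]
In the first expression we replace the two integrals by quadratures. This produces the correction
\[
-\varepsilon_NNq'\frac d{dt}\la\hat\phi_t,\hat\phi\ra
-\frac{\varepsilon_Nq'}2\big(\|\hat\phi_t\|_*^2+\la D\hat\phi,\hat\phi\ra\big).
\]
Since $\phi'$ and $\phi''$ have degree less than $N$, we have $\hat r=\hat\phi_{tt}-D\hat\phi$. The last parenthesis is therefore $\frac d{dt}\la\hat\phi_t,\hat\phi\ra-\la\hat r,\hat\phi\ra$. It remains to use the value of $(N+\frac12)\varepsilon_N$ and $\hat r=(r_++(-1)^Nr_-)/(N+1)$.
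\end{proof}

Condition \eqref{cond} is used only in the next lemma.

\begin{lemma}\label{flux}
Let $\R$ be as in Theorem \ref{main}. Then, with all functions evaluated at $s=\pm1$,
\[
C^{-1}\|\phi'\|_*^2-CN^{-4}\|\R\phi\|_*^2\le b_\pm\le C\|\phi'\|_*^2+CN^{-4}\|\R\phi\|_*^2 .
\]
\end{lemma}

\begin{proof}
For $\R_1$ and $\R_2$ we have $\la A\phi'',\phi'\ra=\la\R\phi,\phi'\ra$, and Young's inequality suffices. For $\R_3$ the same argument works once we show that, for some $\theta<1$,
\begin{equation}\label{small}
\omega\alpha\,|\la\dv_\parallel\psi,\psi_j\ra|\le\frac\theta2\la A\psi,\psi\ra,\qquad\psi\in H_j .
\end{equation}

Let $s_i$ be the zeros of $z=L_N'$, and put $\Lambda=N(N+1)$. Let $P$ be the one-dimensional differentiation matrix restricted to these nodes. In the orthonormal nodal basis, $P$ is skew-symmetric with off-diagonal entries $\pm(s_i-s_k)^{-1}$. We compute its Frobenius norm by the classical method of Stieltjes. The equations
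\[
(1-s^2)z''-4sz'+(\Lambda-2)z=0,\qquad(1-s^2)z'''-6sz''+(\Lambda-6)z'=0
\]
give, at $s=s_i$,
\[
\sum_{k\ne i}\frac1{(s_i-s_k)^2}=\Big(\frac{z''}{2z'}\Big)^2-\frac{z'''}{3z'}
=\frac{\Lambda-6}{3(1-s_i^2)}-\frac{4s_i^2}{(1-s_i^2)^2}.
\]
At $s=1$ they give $\sum_i(1-s_i)^{-1}=(\Lambda-2)/4$ and $\sum_i(1-s_i)^{-2}=(\Lambda-2)(\Lambda+6)/48$. By partial fractions and the symmetry of the nodes,
\[
\sum_i\sum_{k\ne i}(s_i-s_k)^{-2}=\frac{(\Lambda-2)(\Lambda-6)}{24}.
\]
The nonzero singular values of a real skew-symmetric matrix come in pairs. Hence $\|P\|^2\le\Lambda^2/48$, that is, $\omega^2\|P\|^2\le1/12$. The left side of \eqref{small} is thus at most $\alpha\sqrt{(d-1)/12}\,\|\psi_\parallel\|_*\|\psi_j\|_*$. Since $\la A\psi,\psi\ra=\mu\|\psi_\parallel\|_*^2+(\lambda+2\mu)\|\psi_j\|_*^2$, we obtain \eqref{small} with $\theta^2=(d-1)\alpha^2/(12\mu(\lambda+2\mu))<1$.
\end{proof}

We also need some facts on Bessel polynomials. For $\kappa>0$ let
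\[
y_n(\kappa)=\sum_{l=0}^nL_n^{(l)}(1)\Big(\frac i\kappa\Big)^l=i^{n+1}\kappa e^{-i\kappa}h_n^{(1)}(\kappa),
\]
where $h^{(1)}_n$ is the spherical Hankel function. Let $\vartheta_n$ be a continuous argument of $y_n$. The formulas for the modulus and the Wronskian of spherical Bessel functions \cite[\S\S10.49, 10.50]{NIST} state that
\begin{equation}\label{bessel}
|y_n(\kappa)|^2=\sum_{l=0}^n\binom{2l}l\frac{(n+l)!}{(n-l)!}\frac1{(2\kappa)^{2l}},\qquad
\vartheta_n'(\kappa)=|y_n(\kappa)|^{-2}-1 .
\end{equation}
Since $(n+l)!/(n-l)!\le(n(n+1))^l$, it follows that
\begin{equation}\label{modulus}
1+\frac{n(n+1)}{2\kappa^2}\le|y_n(\kappa)|^2\le\Big(1-\frac{n(n+1)}{\kappa^2}\Big)^{-1/2}
\qquad\text{if }\kappa^2>n(n+1).
\end{equation}
Let $\F u(\xi)=\int u(s)e^{-i\xi s}ds$. When applying $\F$, we extend polynomials by zero outside $[-1,1]$.

\begin{lemma}\label{fourier}
Let $\beta$ be one of $\delta_{1}$, $\delta_{-1}$, $N^2\Psi_+$, $N^2\Psi_-$. Then $\int_I|\F\beta|^2d\xi\le CN$ for every interval $I$ of length $N$. Moreover, $|\F L_N(\xi)|\le2(e/4)^N$ for $|\xi|\le N/2$.
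\end{lemma}

\begin{proof}
The claim is clear for the Dirac masses. Because $(2N+1)sL_N'=NL_{N+1}'+(N+1)L_{N-1}'$, each $N^2\Psi_\pm$ is a combination with bounded coefficients of the $L_n'$, $|n-N|\le1$. One integration by parts gives $|\F(L_n')|\le2+|\xi\F L_n|$. Repeated integration by parts gives $|\xi\F L_n(\xi)|\le2|y_n(|\xi|)|$, which is bounded for $|\xi|\ge2(n+1)$ by \eqref{modulus}. On the remaining interval, Plancherel's theorem gives $\int|\xi\F L_n|^2\le Cn^2|L_n|^2_{L^2}\le Cn$.

The last claim follows from Rodrigues' formula, which gives $|\F L_N(\xi)|\le2|\xi|^N/(2^NN!)$.
\end{proof}

By \eqref{top}, the energy alone yields $N\|\hat\phi\|_*^2\le CE$. The next lemma replaces $N$ by $N^2$, in terms of the quantity
\[
\B=\int_0^T\!\!\int_{\partial\Omega}\big(|\partial_\nu\phi|^2+N^{-4}|\partial_\nu^2\phi|^2\big)d\gamma\,dt .
\]

\begin{lemma}\label{key}
Let $\chi\in C_c^\infty(0,T)$. For every solution of \eqref{disc} and every $j$,
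\[
N^2\int_0^T\chi^2\|\hat\phi^j\|_*^2\,dt\le C(E+\B).
\]
\end{lemma}

\begin{proof}
We take $j=1$.

\emph{Step 1: extension to the whole space.} The polynomial $\phi_{tt}-\Delta^*\phi$ vanishes at the interior nodes and equals $-\Delta^*\phi$ on $\partial\Omega$. Assign each boundary node to one face that contains it. The Lagrange expansion then reads
\[
\phi_{tt}-\Delta^*\phi=\sum_{k,\pm}\Psi_\pm(x_k)\,r_{k,\pm},
\]
with $r_{k,\pm}$ independent of $x_k$. The equivalence of norms, \eqref{faces} and \eqref{inverse} give, on the corresponding face,
\[
|r_{k,\pm}|_{L^2}\le C|\Delta^*\phi|_{L^2}\le C|\partial_\nu^2\phi|_{L^2}+CN^2|\partial_\nu\phi|_{L^2}.
\]

Let $\Phi$ be the extension of $\chi\phi$ by zero to $\mathbb R^{1+d}$. Since $\phi$ vanishes on $\partial\Omega$, the only surface term in $\Phi_{tt}-\Delta^*\Phi$ is $\chi\sigma(\phi)\delta_{\partial\Omega}$. Thus
\begin{equation}\label{whole}
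\Phi_{tt}-\Delta^*\Phi=\rho:=F+\sum\beta(x_k)\,h,\qquad|F|_{L^2}^2\le CE,\qquad|h|_{L^2}^2\le C\B .
\end{equation}
Here $F=(2\chi_t\phi_t+\chi_{tt}\phi)\mathbf 1_\Omega$. The sum has $4d$ terms. In each of them $\beta$ is as in Lemma \ref{fourier}, and $h$ is a function of $t$ and of the variables other than $x_k$.

Let $f$ be the sum of $F$ and of the terms with $k\ge2$. A tilde will denote the Fourier transform in $(t,x_\parallel)$, with dual variables $(\tau,\eta)$. Set
\[
Q(\tau,\eta)=\sum_{\text{terms with }k=1}|\tilde h(\tau,\eta)|+N^{-1/2}|\tilde f(\tau,\cdot,\eta)|_{L^2(-1,1)} .
\]
On $[-1,1]$, the function $\tilde\Phi(\tau,\cdot,\eta)$ is a polynomial of degree at most $N$. Let $U(\tau,\eta)\in\mathbb C^d$ be its coefficient of $L_N$, which is the Fourier transform of $\chi\hat\phi$. For $\eta\ne0$ write $U=U_P+U_S$, with $U_P$ parallel and $U_S$ orthogonal to $(0,\eta)$. Put
\[
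\ell_P=(\lambda+2\mu)|\eta|^2-\tau^2,\qquad\ell_S=\mu|\eta|^2-\tau^2,\qquad
m_J=\frac{N^2}{N^2+|\ell_J|}\quad(J=P,S).
\]

\emph{Step 2: a pointwise estimate.} We claim that
\begin{equation}\label{pointwise}
N|U_J|\le C\,m_JQ+C\,|\tilde\Phi(\tau,\cdot,\eta)|_{L^2(-1,1)},\qquad J=P,S.
\end{equation}
Restrict the transform of \eqref{whole} to $|s|<1$ and take the coefficient of $L_N$. The terms containing $\partial_s\tilde\Phi$ or $\partial_s^2\tilde\Phi$ drop out. By \eqref{top} and the Cauchy--Schwarz inequality,
\[
|\ell_PU_P+\ell_SU_S|\le CNQ .
\]
This proves \eqref{pointwise} when $|\ell_J|\ge\delta N^2$, where $\delta=\mu/16$.

Suppose now that $|\ell_J|<\delta N^2$. Write $Z=\F\tilde\Phi$, $G=\F\tilde\rho$ and $\zeta=(\xi,\eta)$, so that
\begin{equation}\label{symbol}
(\mu\xi^2+\ell_S)Z+\alpha\,\zeta\,(\zeta\cdot Z)=G .
\end{equation}
We show that
\begin{equation}\label{split}
|U_J|\le C\int_{|\xi|\ge N/2}\frac{|G|}{|\xi|}\,|\F L_N|\,d\xi+CN\int_{|\xi|\le N/2}|Z|\,|\F L_N|\,d\xi .
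\end{equation}

If $\ell_S\ge-2\delta N^2$, the matrix in \eqref{symbol} is bounded below by $\mu\xi^2/2$ for $|\xi|\ge N/2$. So $|Z|\le C|G|/(N|\xi|)$ there, and \eqref{split} follows from Parseval's formula
\[
U=\frac{2N+1}{4\pi}\int_{\mathbb R}Z\,\overline{\F L_N}\,d\xi .
\]

If $\ell_S<-2\delta N^2$, then $J=P$ and $\alpha|\eta|^2=\ell_P-\ell_S>\delta N^2$. We apply Parseval's formula to $\dv\Phi$. The term $\partial_s\Phi_1$ has degree less than $N$ in $s$, and therefore
\[
|U_P|=\frac{2N+1}{4\pi}\Big|\int_{\mathbb R}\frac{\zeta\cdot Z}{|\eta|}\,\overline{\F L_N}\,d\xi\Big| .
\]
For $|\xi|\le N/2$ we have $|\zeta|\le C|\eta|$. For $|\xi|\ge N/2$ we have $|\zeta|/|\eta|\le C|\xi|/N$, and \eqref{symbol} gives
\[
\frac{|\zeta\cdot Z|}{|\eta|}=\frac{|\zeta\cdot G|}{|\eta|\,((\lambda+2\mu)\xi^2+\ell_P)}\le\frac{C|G|}{N|\xi|}.
\]
So \eqref{split} holds in this case too.

Lemma \ref{fourier} gives $\int_{|\xi|\ge N/2}|\F\beta|^2\xi^{-2}d\xi\le C/N$, and hence
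\[
\int_{|\xi|\ge N/2}|G|^2\xi^{-2}d\xi\le CN^{-1}Q^2 .
\]
As $|\F L_N|_{L^2}\le CN^{-1/2}$, the first term of \eqref{split} is at most $CQ/N$. By Lemma \ref{fourier} again, the second is at most $CN^{3/2}(e/4)^N|\tilde\Phi|_{L^2(-1,1)}$. Since $m_J\ge(1+\delta)^{-1}$ in the present case, \eqref{pointwise} follows.

\emph{Step 3: integration.} By Plancherel's theorem and $|\Phi|^2_{L^2}\le CE$, it remains to prove that
\[
\iint m_J^2Q^2\,d\tau\,d\eta\le C(E+\B).
\]
For $F$ and for the terms with $k=1$ it suffices that $m_J\le1$. For a term with $k\ge2$, the transform of $h$ does not depend on $\eta_k$. So it suffices to show that
\begin{equation}\label{window}
\int_{\mathbb R}m_J^2\,|\F\beta(\eta_k)|^2\,d\eta_k\le CN,
\end{equation}
uniformly in the other variables. With those variables fixed, $\ell_J$ is $\mu$ or $\lambda+2\mu$ times $\eta_k^2-z$, for some real $z$. If $a=\sqrt{\max(z,0)}$, then $|\eta_k^2-z|\ge(|\eta_k|-a)^2$. Thus
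\[
m_J\le C\big(1+N^{-2}(|\eta_k|-a)^2\big)^{-1}.
\]
We obtain \eqref{window} by cutting $\mathbb R$ into intervals of length $N$ and applying Lemma \ref{fourier} on each one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Define
\[
\Ob=\sum_{j=1}^d\int_0^T\Big(\big\|\partial_j\phi|_{x_j=1}\big\|_*^2+N^{-4}\sum_\pm\big\|\R\phi|_{x_j=\pm1}\big\|_*^2\Big)dt .
\]
By \eqref{faces} and the equivalence of norms, it is enough to prove
\begin{equation}\label{goal}
E\le C\,\Ob .
\end{equation}

We first estimate the traces on the unobserved faces. Lemma \ref{mult} with $q=1$ gives
\begin{equation}\label{transl}
\int_0^Tb_-\,dt=\int_0^Tb_+\,dt-\Big[(\phi_t,\partial_j\phi)_N\Big]_0^T .
\end{equation}
By Lemma \ref{flux}, $\int_0^T\|\phi'(-1)\|_*^2dt\le C(E+\Ob)$. By \eqref{faces} and \eqref{inverse}, $\|\phi''\|_*\le C\|\R\phi\|_*+CN^2\|\phi'\|_*$ at $s=\pm1$. Together with Lemma \ref{key}, this gives
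\begin{equation}\label{apriori}
\B+N^2\sum_j\int_I\|\hat\phi^j\|_*^2\,dt\le C(E+\Ob)
\end{equation}
for any fixed compact interval $I\subset(0,T)$.

Next we take $q=1+x_j$ in Lemma \ref{mult} and sum over $j$. We have
\[
(A\phi',\phi')_N+(D\phi,\phi)_N=2\mu\|\partial_j\phi\|_N^2+2\alpha(\dv\phi,\partial_j\phi_j)_N-a_N(\phi),
\]
and the sum of these quantities is $(2-d)a_N(\phi)$. Let $m=(1+x_1,\dots,1+x_d)$ and $M\phi=m\cdot\nabla\phi+\frac{d-1}2\phi$. Using \eqref{equi}, we obtain
\begin{equation}\label{rellich}
E+\frac d{dt}\Big[(\phi_t,M\phi)_N-\frac{N+1}N\sum_j\la\hat\phi^j_t,\hat\phi^j\ra\Big]
=2\sum_jb^j_+-\frac1N\sum_j\big\la r^j_++(-1)^Nr^j_-,\hat\phi^j\big\ra .
\end{equation}
Since $T>T_0$, there is $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$, $\int|\chi_t|\,dt=2$ and $\int\chi\,dt>T_0$. We multiply \eqref{rellich} by $\chi$ and integrate in time, taking $I\supset\operatorname{supp}\chi$ in \eqref{apriori}. Four terms must be estimated.

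The first is treated by Komornik's argument \cite{Kom}. By \eqref{alias} and \eqref{top},
\[
(m\cdot\nabla\phi,\phi)_N=-\frac d2\|\phi\|_N^2+\frac{N+1}N\sum_j\|\hat\phi^j\|_*^2
\le-\frac d2\|\phi\|_N^2+\frac CN\|\nabla\phi\|_N^2 .
\]
Expanding the square and using $|m|^2\le4d$, we get $\|M\phi\|_N^2\le(4d+C/N)\|\nabla\phi\|_N^2$. Hence
\[
\Big|\int_0^T\chi_t\,(\phi_t,M\phi)_N\,dt\Big|\le\Big(T_0+\frac CN\Big)E .
\]

For the second term, \eqref{top} gives $\|\hat\phi^j_t\|_*^2\le NE$. So, by \eqref{apriori},
\[
\Big|\int_0^T\chi_t\,\la\hat\phi^j_t,\hat\phi^j\ra\,dt\Big|\le CN^{-1/2}(E+\Ob).
\]

For the third, Lemma \ref{flux} gives $\int_0^T\chi\,b_+^j\,dt\le C\Ob$.

For the fourth, \eqref{faces} shows that $-r_\pm-\R\phi(\pm1)$ equals $0$, $B\phi'(\pm1)$ or $\alpha\nabla_\parallel\phi_j'(\pm1)$, according to the choice of $\R$. We move the tangential derivative onto $\hat\phi$ and use $\|\nabla_\parallel\hat\phi\|_*^2\le CNE$, which follows from \eqref{top}. This yields
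\[
\frac1N|\la r_\pm,\hat\phi\ra|\le N^{-2}\|\R\phi(\pm1)\|_*\cdot N\|\hat\phi\|_*+CN^{-1/2}\|\phi'(\pm1)\|_*\,E^{1/2}.
\]
The right side is integrated in time by means of \eqref{apriori}.

Collecting the four estimates, we find
\[
\Big(\int_0^T\chi\,dt-T_0\Big)E\le C\,\Ob^{1/2}(E+\Ob)^{1/2}+CN^{-1/2}(E+\Ob).
\]
Young's inequality now gives \eqref{goal} for all $N$ larger than some $N_0$.

For each of the finitely many remaining $N$, the solutions form a finite-dimensional space. It is therefore enough to show that $\Ob=0$ implies $\phi=0$. A solution is a trigonometric polynomial in $t$ with nonzero frequencies. So if $\Ob=0$, its integrand vanishes for all $t$. Identity \eqref{transl} on arbitrarily long intervals and Lemma \ref{flux} then give $\int_0^\infty\|\phi'(-1)\|_*^2dt<\infty$, whence $\phi'(-1)=0$. By \eqref{faces}, both $\partial_\nu\phi$ and $\partial_\nu^2\phi$ vanish on every face, and so does $\Delta^*\phi$. Thus $\phi_{tt}-\Delta^*\phi$ vanishes at all the nodes, and hence identically. It follows that $\partial_t^{2l}\phi=(\Delta^*)^l\phi=0$ for large $l$, and so $\phi=0$.
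\end{proof}

\begin{remark}
All measurements can be placed on $\Gamma$ if the normal derivative of the residual $r=\phi_{tt}-\Delta^*\phi$ is also observed. Indeed, \eqref{error} gives $r'(1)=\frac14N(N+1)r_++\frac12(-1)^Nr_-$. We solve for $r_-$ and use \eqref{goal} with $\R=\R_1$. For all $\lambda,\mu>0$ and $T>T_0$ this gives
\[
E\le C\int_0^T\!\!\int_\Gamma\big(|\sigma(\phi)|^2+|r|^2+N^{-4}|\partial_\nu r|^2\big)d\gamma\,dt .
\]
\end{remark}

\section{Optimality of the weight and of the time}

\begin{theorem}\label{sharp}
Let $d\ge2$, $\lambda,\mu>0$, $T>0$, $w_N\ge0$, $\R\in\{\R_1,\R_2,\R_3\}$ and $\Gamma_0\in\{\Gamma,\partial\Omega\}$. Assume that there is $C>0$ such that, for all large $N$ and all solutions of \eqref{disc},
\begin{equation}\label{hyp}
|(\phi^{0,N},\phi^{1,N})|^2_{H^1_0\times L^2}\le
C\int_0^T\!\!\int_{\Gamma_0}|\sigma(\phi^N)|^2d\gamma\,dt+Cw_N\int_0^T\!\!\int_{\partial\Omega}|\R\phi^N|^2d\gamma\,dt .
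\end{equation}
Then the following hold.
\begin{enumerate}
\item[(i)] $\liminf_{N\to\infty}N^4w_N>0$.
\item[(ii)] If $\Gamma_0=\Gamma$ and $w_N=O(N^{-\epsilon})$ for some $\epsilon>0$, then $T\ge T_0$.
\end{enumerate}
\end{theorem}

In particular, the extra term cannot be dropped, even if $\sigma(\phi^N)$ is observed on the whole boundary.

Both parts use approximate solutions and the following energy estimate. If $z(t)\in\V$ has zero initial data and $z_{tt}-\Delta^*z=f$ at the interior nodes, then
\begin{equation}\label{duhamel}
\sup_{0\le t\le T}|z(t)|_{H^1_0}\le C\int_0^T\|f\|_N\,dt .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}(i)}]
We construct a discrete pressure wave, with frequency of order $KN$, for which $\sigma$ is small on all of $\partial\Omega$. Here $K\ge8$ is fixed and $N$ is large in terms of $K$. The constants $C$ do not depend on $K$. The description of discrete eigenvalues by Bessel functions appears in \cite{BU} for the Galerkin method.

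\emph{Step 1: one-dimensional solutions.} Define the polynomials
\[
v_{n,\kappa}=\sum_{l\ge0}(-1)^l\kappa^{-2l}L_n^{(2l)},\qquad u_{n,\kappa}=\kappa^{-2}v_{n,\kappa}' .
\]
They have the degree and the parity of $n$ and $n-1$, respectively. Omitting the indices, we have
\begin{gather*}
v''+\kappa^2v=\kappa^2L_n,\qquad u''+\kappa^2u=L_n',\qquad u'=L_n-v,\\
v(1)=\operatorname{Re}y_n(\kappa),\qquad\kappa u(1)=\operatorname{Im}y_n(\kappa).
\end{gather*}
Multiply the equation for $u$ by $su'$ and integrate. By orthogonality, $\int_{-1}^1L_n'\,su'\,ds=2u'(1)$. We obtain
\begin{equation}\label{energy1d}
|u'|_{L^2}^2+\kappa^2|u|_{L^2}^2=2|1-y_n|^2-4(1-\operatorname{Re}y_n)=2\big(|y_n(\kappa)|^2-1\big).
\end{equation}

\emph{Step 2: choice of the frequency.} Let $c=\sqrt{(\lambda+2\mu)/\mu}>1$. We claim that for large $N$ there is $\kappa\in[KN,2KN]$ such that
\begin{equation}\label{choice}
y_N(\kappa)>0,\qquad|\operatorname{Im}y_{N-1}(c\kappa)|\ge\tfrac12 .
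\end{equation}
By \eqref{bessel} and dominated convergence, both $\vartheta_N'(Na)$ and $\vartheta_{N-1}'(Na)$ tend to $-g(a)$ uniformly for $a\ge2$, where $g(a)=1-\sqrt{1-a^{-2}}$. The analytic function
\[
\varrho(a)=\frac{c\,g(ca)}{g(a)}=\frac1c\cdot\frac{1+\sqrt{1-a^{-2}}}{1+\sqrt{1-(ca)^{-2}}}
\]
takes values in $(0,1/c)$ and tends to $1/c$ at infinity, so it is not constant. Choose $a\in(K,2K)$ with $\varrho(a)\ne1/2$.

Let $\kappa_0<\kappa_1<\cdots$ be the successive points after $Na$ at which $\vartheta_N\in2\pi\mathbb Z$. For each fixed $l$, the point $\kappa_l$ exists for large $N$, the difference $\kappa_l-Na$ stays bounded, and $\kappa_l-\kappa_0\to2\pi l/g(a)$. Hence
\[
\vartheta_{N-1}(c\kappa_l)=\vartheta_{N-1}(c\kappa_0)-2\pi l\varrho(a)+o(1).
\]
Since $2\varrho(a)\notin\mathbb Z$, the mean of $\sin^2(\theta-2\pi l\varrho(a))$ over $0\le l\le l_0$ tends to $1/2$ as $l_0\to\infty$, uniformly in $\theta$. Fix $l_0$ so that this mean exceeds $1/3$. Then, for large $N$, some $l\le l_0$ has $|\sin\vartheta_{N-1}(c\kappa_l)|\ge1/2$. As $|y_{N-1}|\ge1$, this proves \eqref{choice}.

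From now on $u=u_{N,\kappa}$. By \eqref{choice}, $u(\pm1)=0$. Multiplying its equation by $u$ gives $|u'|_{L^2}=\kappa|u|_{L^2}$. So \eqref{modulus} and \eqref{energy1d} imply
\begin{equation}\label{mainwave}
|u'|_{L^2}^2\ge\frac1{8K^2},\quad|u|_{L^2}\le\frac C{K^2N},\quad
|u'(\pm1)|=y_N(\kappa)-1\le\frac C{K^2},\quad|u''(\pm1)|\le N^2 .
\end{equation}

\emph{Step 3: a shear corrector.} Set
\[
p_0=\kappa^{-2}(v_{N,\kappa}-v_{N,c\kappa})=\kappa^{-2}(u'_{N,c\kappa}-u'),\qquad
h=u_{N-1,c\kappa}+\frac N{c^2\kappa^2}\,v_{N,c\kappa}.
\]
Both have the parity of $N$. By Step 1,
\[
p_0''+c^2\kappa^2p_0=-(c^2-1)u',\qquad h''+c^2\kappa^2h=L_{N-1}'+NL_N=sL_N' .
\]
Moreover $|p_0(1)|\le C\kappa^{-2}$. By \eqref{choice}, \eqref{modulus} and $K\ge8$,
\[
c\kappa|h(1)|=\Big|\operatorname{Im}y_{N-1}(c\kappa)+\frac N{c\kappa}\operatorname{Re}y_N(c\kappa)\Big|\ge\frac14 .
\]
The polynomial $p=p_0-(p_0(1)/h(1))\,h$ vanishes at $\pm1$. Since $c^2-1=\alpha/\mu$, it satisfies
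\[
\mu p''+k^2p+\alpha u'=0\quad\text{at the interior nodes},\qquad k=\sqrt{\lambda+2\mu}\;\kappa .
\]
We have $p_0'=u-c^2u_{N,c\kappa}$ and $h'=u'_{N-1,c\kappa}+Nu_{N,c\kappa}$. From \eqref{energy1d}, \eqref{modulus} and $v_{n,\kappa}=L_n-u'_{n,\kappa}$ we deduce that $|p_0|_{H^1}\le C/(K\kappa)$ and $|h|_{H^1}\le C/K$. Therefore
\begin{equation}\label{corrector}
|p|_{H^1}\le C/(K^2N).
\end{equation}

\emph{Step 4: conclusion.} Let $\zeta=\prod_{i=2}^d(1-x_i^2)^2$, and define
\[
W_0=\cos(kt)\,u(x_1)\,\zeta\,e_1,\qquad W=W_0+\cos(kt)\,p(x_1)\nabla\zeta .
\]
Both belong to $\V$ if $N\ge4$. At the interior nodes,
\[
W_{tt}-\Delta^*W=-\cos(kt)\big[(\mu u+\alpha p')\,\Delta\zeta\,e_1+(\lambda+2\mu)\,p\,\nabla\Delta\zeta\big].
\]
Let $\phi$ solve \eqref{disc} with the initial data of $W$. By \eqref{duhamel}, \eqref{mainwave} and \eqref{corrector}, $|\phi-W_0|_{H_0^1}\le C/(K^2N)$ on $[0,T]$. Then \eqref{inverse} gives
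\[
\int_{\partial\Omega}\big(|\sigma(\phi-W_0)|^2+N^{-4}|\R(\phi-W_0)|^2\big)d\gamma\le CN^2|\phi-W_0|^2_{H^1_0}\le CK^{-4}.
\]
Both $\zeta$ and $\nabla\zeta$ vanish on the faces $x_i=\pm1$, $i\ge2$. So \eqref{mainwave} gives
\[
\int_{\partial\Omega}|\sigma(W_0)|^2d\gamma\le CK^{-4},\qquad\int_{\partial\Omega}|\R W_0|^2d\gamma\le CN^4 .
\]
The first component of $\phi(0)$ is $u\zeta$. Hence \eqref{hyp} and \eqref{mainwave} imply, for large $N$,
\[
K^{-2}\le C\,(K^{-4}+N^4w_N).
\]
Fixing $K$ with $K^2\ge2C$ proves (i).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}(ii)}]
Suppose that $T<T_0$. We use the classical idea of concentrating a solution near an unobserved ray (see \cite{Ralston}). Our ray is a shear ray, initially parallel to the diagonal of the cube. Its reflections are total, so the pressure waves that it creates are evanescent. We may use complex solutions, since \eqref{hyp} applies to their real and imaginary parts.

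Translate the cube to $(0,2)^d$, so that $\Gamma$ consists of the faces $x_j=2$. Choose $0<x^0_1<\dots<x_d^0<2$ with $T\sqrt{\mu/d}<2+x_1^0$, and put
\[
z(t,\xi)=x^0-\sqrt\mu\,t\,\xi/|\xi| .
\]
For $\xi$ in a small closed ball $\mathcal U$ around $(1,\dots,1)$ and $0\le t\le T$, we have
\begin{equation}\label{order}
-2<z_1<\dots<z_d<2,\qquad\kappa_j(\xi)^2:=|\xi|^2-\xi_j^2-\frac{\mu|\xi|^2}{\lambda+2\mu}>0 .
\end{equation}
The last inequality holds because $(d-1)/d\ge1/2>\mu/(\lambda+2\mu)$. We take $\kappa_j>0$.

Let $\xi^j$ be $\xi$ with the signs of its first $j$ entries reversed. Let $\eta^j$ be $\xi^j$ with its $j$-th entry replaced by $i\kappa_j$. Take a nonzero field $a_0\in C_c^\infty(\mathcal U)^d$ with $a_0\cdot\xi=0$, and define recursively
\[
\beta_j=-\frac{a_{j-1}\cdot\xi^j}{\eta^j\cdot\xi^j},\qquad a_j=-a_{j-1}-\beta_j\eta^j,\qquad j=1,\dots,d .
\]
The products are bilinear, and the denominator has real part $|\xi|^2-\xi_j^2>0$. We have $a_j\cdot\xi^j=0$ and $(\lambda+2\mu)\,\eta^j\cdot\eta^j=\mu|\xi|^2$. Hence, for $K\ge1$, the fields
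\[
S_j=\int a_j\,e^{iK(\xi^j\cdot x-\xi\cdot x^0+\sqrt\mu|\xi|t)}d\xi,\qquad
P_j=\int\beta_j\eta^j\,e^{iK(\eta^j\cdot x-\xi\cdot x^0+\sqrt\mu|\xi|t)}d\xi
\]
solve the elasticity equation exactly. By construction,
\begin{equation}\label{cancel}
S_{j-1}+S_j+P_j=0\quad\text{on }x_j=0 .
\end{equation}
Let $W=\sum_{j=0}^dS_j+\sum_{j=1}^dP_j$. Its derivatives of order $l$ are $O(K^l)$ on $[0,T]\times\overline\Omega$.

We use the non-stationary phase theorem \cite[Theorem 7.7.1]{Hor}. If $\operatorname{Im}\varphi\ge0$ near the support of $a\in C_c^\infty$, and $|\nabla_\xi\varphi|^2+\operatorname{Im}\varphi>0$ on it, then $\int ae^{iK\varphi}d\xi=O(K^{-\infty})$. The estimate is uniform on compact sets of parameters.

For $S_j$ the hypothesis can fail only where $x_i=-z_i$ for $i\le j$ and $x_i=z_i$ for $i>j$. By \eqref{order}, such a point of $\overline\Omega$ is not on $\Gamma$, and it can lie on the face $x_i=0$ only if $i\in\{j,j+1\}$. For $P_j$ the hypothesis can fail only where, in addition, $x_j=0$. Such a point lies on no other face. At $t=0$ the hypothesis can fail only for $S_0$. Taking \eqref{cancel} into account, we conclude that:
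\begin{itemize}
\item $W$ and its time derivatives are $O(K^{-\infty})$ on $[0,T]\times\partial\Omega$;
\item $\nabla W=O(K^{-\infty})$ on $[0,T]\times\Gamma$;
\item $|\nabla W(0)|_{L^2}^2\ge C^{-1}K^{2-d}$ for large $K$, because $S_0(0,x)$ is a fixed nonzero Schwartz function of $K(x-x^0)$.
\end{itemize}

Now take $K=N^\delta$ with $0<\delta<\min\{1/2,\epsilon/(d+2)\}$. Let $I_N$ be the LGL interpolation operator. The standard approximation and inverse estimates \cite{CHQZ} give
\[
|v-I_Nv|_{C^2}\le C_lN^{l_0-l}|v|_{C^l}\qquad(l\ge l_0),
\]
with $l_0$ depending only on $d$. So $W-I_NW$ and its time derivatives are $O(N^{-\infty})$ in $C^2(\overline\Omega)$. By the first item above, this remains true if we replace the values of $I_NW$ at the boundary nodes by zero.

The resulting element of $\V$ solves \eqref{disc} up to $O(N^{-\infty})$. Let $\phi$ be the solution of \eqref{disc} with the same initial data. By \eqref{duhamel} and \eqref{inverse}, $\phi-W=O(N^{-\infty})$ in $C^2(\overline\Omega)$, uniformly on $[0,T]$. Then \eqref{hyp} gives
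\[
K^{2-d}\le O(N^{-\infty})+CN^{-\epsilon}K^4,
\]
which is false for large $N$.
\end{proof}

\section{Application: boundary control}

We return to the discrete control system of \cite[Section 3]{BC}. Write $A_j$ and $B_j$ for the operators $A$ and $B$ in direction $j$, and set
\[
h_\pm=\omega^{-1/2}\big(-\Psi_\pm''\pm\omega^{-1}\Psi_\pm'\big).
\]
These are the functions called $\tilde h_1$ and $\tilde h_2$ there. Given $f_j,g_{j,\pm}\in L^2(0,T;H_j)$, the state $u(t)\in(\mathbb P_N)^d$ solves
\begin{equation}\label{control}
\begin{cases}
u_{tt}-\Delta^*u=\sum_{j,\pm}h_\pm(x_j)\,A_jg_{j,\pm}&\text{at the interior nodes},\\
u=f_j\text{ on }x_j=1,\quad u=0\text{ on }x_j=-1,&j=1,\dots,d,\\
(u,u_t)|_{t=0}=(u^0,u^1)&\text{at the interior nodes}.
\end{cases}
\end{equation}
The $f_j$ form the boundary control on $\Gamma$, and the $g_{j,\pm}$ are the artificial controls. We measure $u^1$ in the discrete dual norm $\|u^1\|_{-1,N}=\sup_{0\ne\psi\in\V}(u^1,\psi)_N/|\psi|_{H^1_0}$.

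\begin{corollary}\label{cor}
Let $d\ge2$, $\lambda,\mu>0$ and $T>T_0$. For all $N\ge2$ and $u^0,u^1\in\V$ there are controls such that the solution of \eqref{control} satisfies $u(T)=u_t(T)=0$ at the interior nodes, and
\[
|f|_{L^2((0,T)\times\Gamma)}+N\,|g|_{L^2((0,T)\times\partial\Omega)}\le C\big(|u^0|_{L^2}+\|u^1\|_{-1,N}\big),
\]
with $C$ independent of $N$.
\end{corollary}

\begin{proof}
We use the duality method of \cite{Lions}, as is done in \cite{BCwave} for the wave equation. Let $\phi$ solve \eqref{disc}. Discrete integration by parts gives $(h_\pm,\psi)_N=-\sqrt\omega\,\psi''(\pm1)$ for one-variable polynomials $\psi\in\mathbb P_N$ that vanish at $\pm1$. It also gives
\[
(\Delta^*u,\phi)_N=(u,\Delta^*\phi)_N-\sum_j\big\la f_j,A_j\partial_j\phi|_{x_j=1}\big\ra
=(u,\phi_{tt})_N-\sum_j\la f_j,Y_j\ra,
\]
where we use the notation
\[
Y_j=\big((A_j-\omega B_j)\partial_j\phi\big)\big|_{x_j=1}-Z_{j,+},\qquad Z_{j,\pm}=\omega A_j\partial_j^2\phi|_{x_j=\pm1}.
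\]
So the controls drive the state to rest if and only if, for every $\phi$,
\begin{equation}\label{dual}
(u^1,\phi(0))_N-(u^0,\phi_t(0))_N=\sum_j\int_0^T\Big(\la f_j,Y_j\ra+\sum_\pm\la\omega^{-1/2}g_{j,\pm},Z_{j,\pm}\ra\Big)dt .
\end{equation}
Since $B_j$ is skew-symmetric, $\|(A_j-\omega B_j)\psi\|_*\ge\mu\|\psi\|_*$. Theorem \ref{main} with $\R=\R_2$ therefore yields
\[
E\le C\sum_j\int_0^T\Big(\|Y_j\|_*^2+\sum_\pm\|Z_{j,\pm}\|_*^2\Big)dt .
\]
Thus the left side of \eqref{dual} is a linear functional of $(Y,Z)$, with norm at most $C(|u^0|_{L^2}+\|u^1\|_{-1,N})$. We take $(f,\omega^{-1/2}g)$ to be its Riesz representative. The estimate follows because $\omega^{-1/2}\ge N/\sqrt2$.
\end{proof}

For bounded data, the artificial controls can thus be chosen of size $O(N^{-1})$. Their decay was observed numerically in \cite[Table 1]{BC}, with $d=2$, $\mu=4$ and $T=3$. That time is below the threshold of \cite[Theorem 1]{BC}, but it exceeds $T_0=2\sqrt2$, so Corollary \ref{cor} applies. We do not address here the convergence of the controls $f$ to the continuous control of minimal norm.

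\begin{thebibliography}{99}

\bibitem{AK} F. Alabau and V. Komornik, Boundary observability, controllability, and stabilization of linear elastodynamic systems, \emph{SIAM J. Control Optim.} 37 (1999), 521--542.

\bibitem{BU} T. Z. Boulmezaoud and J. M. Urquiza, On the eigenvalues of the spectral second order differentiation operator and application to the boundary observability of the wave equation, \emph{J. Sci. Comput.} 31 (2007), 307--345.

\bibitem{BC} S. Boumimez and C. Castro, Uniform boundary observability for the spectral collocation of the linear elasticity system, arXiv:2306.05712 (2023).

\bibitem{BCwave} S. Boumimez and C. Castro, Numerical approximation of the boundary control for the wave equation in a square domain with a spectral collocation method, \emph{Comput. Appl. Math.} 43 (2024), article 81; arXiv:2304.06986.

\bibitem{CHQZ} C. Canuto, M. Y. Hussaini, A. Quarteroni and T. A. Zang, \emph{Spectral Methods in Fluid Dynamics}, Springer, 1988.

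\bibitem{GU} L. Gagnon and J. M. Urquiza, Recovering the uniform boundary observability with spectral Legendre--Galerkin formulations of the 1-D wave equation, arXiv:1612.00332.

\bibitem{GO} D. Gottlieb and S. A. Orszag, \emph{Numerical Analysis of Spectral Methods: Theory and Applications}, SIAM, 1977.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{Kom} V. Komornik, \emph{Exact Controllability and Stabilization. The Multiplier Method}, Masson and Wiley, 1994.

\bibitem{Lions} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es, Tome 1}, Masson, 1988.

\bibitem{NIST} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{Ralston} J. Ralston, Solutions of the wave equation with localized energy, \emph{Comm. Pure Appl. Math.} 22 (1969), 807--823.

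\bibitem{Zuazua} E. Zuazua, Propagation, observation, and control of waves approximated by finite difference methods, \emph{SIAM Rev.} 47 (2005), 197--243.

\end{thebibliography}

\end{document}
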